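# Learning Controlled Dynamical Systems from Unknown Non-Blind Policies without Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Hefny, Downey and Gordon (2018) bound the error of two-stage regression for controlled dynamical systems when the data come from the stationary distribution of a blind policy. They leave unknown non-blind policies open. We settle this case for predictive state models with finitely many bounded features and an exact Bayes filter, a class that contains every discrete predictive state representation. Our method reads one trajectory from an unknown exploratory policy, which may depend on the entire history and need not be stationary. It solves only convex problems, and after a burn-in it estimates the system parameters with error $O(\sqrt{\log N/N})$. The leading constant is polynomial in the problem parameters, while the burn-in is exponential in the forgetting time of the filter. We also show that, if learning parity with noise is hard, no efficient method has a polynomial burn-in, even for two hidden states and an almost uniform policy.

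## 1 Introduction

| Method | Data collection policy | Convex or spectral | Parameter error |
|---|---|---|---|
| Hefny et al. (2018) | blind, stationary | ✓ | $N^{-1/8}$ as stated |
| Importance weighting | known | ✓ | $N^{-1/2}$ |
| Azizzadenesheli et al. (2016) | memoryless, mixing | ✓ | $N^{-1/2}$ |
| Zhang et al. (2026) | memoryless or blockwise blind, mixing | × | $\sqrt{\log N/N}$ |
| **This paper** | **unknown, history-dependent, non-stationary** | ✓ | $\sqrt{\log N/N}$ |

*Table 1: Guarantees for learning partially observed controlled systems. Every row needs an exploration condition and a minimum sample size.*

Logs of a controlled system usually come from an operator or controller that reacts to what it sees, by a rule that is not recorded. This is a problem for two-stage regression. Its first stage (S1) estimates predictive states from history features, and its second stage (S2) estimates the dynamics from those states. If the policy uses information that the history features omit, the actions are confounded with the state and S1 is biased.

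Three obstacles stand in the way of removing this bias. First, the policy reacts to observations inside the prediction window. Second, it reacts to the distant past, and a table indexed by longer and longer windows loses a power of $N$. Third, with no model of the policy there is no stationary distribution on which to base the analysis.

Our contributions are the following. (1) We give a convex S1 regression in which the policy cancels, together with history features of polynomial dimension that make it nearly well specified (Sections 4.1–4.3). (2) We prove that the resulting method has the optimal rate up to $\sqrt{\log N}$, without assuming mixing, filter stability or positive probabilities (Theorem 1). (3) We show that an unknown policy can make an otherwise easy system computationally hard to learn (Theorem 2).

## 2 Related Work

The closest work is Theorem 1 of Hefny et al. (2018), whose bound becomes $O(N^{-1/8})$ after tuning. In finite dimension with full rank, the analysis of Hefny et al. (2015) already gives $N^{-1/2}$ for blind policies. The main gain here is therefore in the class of policies.

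For non-blind policies, Bowling et al. (2006) give one estimator that uses the action probabilities and one that does not. The latter counts outcomes after repeated histories, and a single trajectory has no repeated histories. Azizzadenesheli et al. (2016) handle memoryless policies, and Russo et al. (2025) pool data from several belief-based policies. Both require POMDPs whose one-step observation matrix has full column rank. Jordan and Kamgarpour (2026) learn finite-window models under uniform actions, with a system-dependent excess in the exponent of the sample complexity.

The policy is well known to cancel from likelihood ratios (see, e.g., Liu et al. 2022). Zhang et al. (2026) obtain single-trajectory parameter bounds for POMDPs from the likelihood, but need a near-maximizer of a non-convex objective.

Parity-based hardness for hidden Markov models is due to Mossel and Roch (2006), following Kearns et al. (1994). Those models are degenerate, whereas ours are well conditioned and the hardness comes from the policy. The lower bounds of Jajoo (2026) and Luo et al. (2026) for history-dependent logging are statistical and concern policy evaluation.

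We borrow several ideas. The proof of Lemma 7 follows the bracketing analysis of maximum likelihood (Wong and Shen 1995). Lemma 4 is a version of belief contraction (Golowich et al. 2022). Its proof combines merging of predictions (Blackwell and Dubins 1962) with an exterior-square argument in the spirit of Benoist et al. (2019). Integrated bounds on operator products, as in Lemma 5, appear in Hsu et al. (2012) and Chen et al. (2023). Expanding around a preliminary estimate goes back to Le Cam's one-step method, and Sun et al. (2016) train on a filter's own outputs.

## 3 Formulation

We write $x=(a,o)$ for an action and the observation that follows it. A *word* is a finite sequence of such pairs, and $h_t=x_1\cdots x_{t-1}$ is the history. Norms are Euclidean for vectors and spectral for matrices.

Fix known probability measures $\mu$ on actions and $\nu$ on observations. Fix known features $\phi(x)\in\mathbb R^r$ with
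$$\mathbb E_{\mu\otimes\nu}[\phi\phi^\top]=I,\qquad \|\phi(x)\|\le b .$$
For words of length $k$ and $k+1$ respectively, $\psi(w)$ and $\xi(w)$ denote the Kronecker product of the features of the letters. Put $\xi_t=\xi(x_t\cdots x_{t+k})$ and $c=b^{k+1}$. Since $r\le b^2$, we have $r^{k+1}\le c^2$.

A *policy* $\pi$ maps every history to a distribution over actions. It is *$\epsilon$-exploring* if $\pi(\cdot\mid h)\ge\epsilon\mu$ for all $h$. For a function $f$ on words of a given length, $\int f\,d\pi$ is the mean of $f$ when actions follow $\pi$ and observations are drawn independently from $\nu$. We write $\int f\,d\mu$ for the policy that always samples from $\mu$.

### 3.1 Model Definition

**Definition.** A *Bayes predictive state controlled model* has a compact convex set $\mathcal Q\subset\mathbb R^{r^k}$ of valid states. In state $q$, action $a$ produces $o$ with $\nu$-density $p(x\mid q)$, and the state becomes $F_x(q)\in\mathcal Q$. Extend $p$ and $F$ to words by the chain rule. We require a matrix $W$ such that, for all $q\in\mathcal Q$,
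$$p(w\mid q)=\langle q,\psi(w)\rangle\ \ (|w|=k),\qquad p(w\mid q)=\langle Wq,\xi(w)\rangle\ \ (|w|=k+1).$$

The matrix $W$ is the $W_{\rm sys}$ of Hefny et al. We write $Q_t$ for the state after $h_t$ and $P_t=WQ_t$ for the extended state. Let $\Pi$ be the orthogonal projector onto $V=\operatorname{span}\mathcal Q$, and normalize $W=W\Pi$. Appendix B gives discrete and continuous examples.

Put $B_x=(\phi(x)^\top\otimes I)W$, $B_{x_1\cdots x_L}=B_{x_L}\cdots B_{x_1}$ and $\mathbf e=\int\psi\,d\mu$. Then $\|\mathbf e\|\le1$ and $\mathbf e^\top q=1$ on $\mathcal Q$. Comparing the two sides of $p(xw\mid q)=p(x\mid q)\,p(w\mid F_xq)$ and iterating gives
$$B_wq=p(w\mid q)F_w(q),\qquad p(w\mid q)=\mathbf e^\top B_wq. \tag{1}$$

Every extended state lies in the known closed convex set
$$\mathcal C=\Big\{P:\ \langle P,\xi(w)\rangle\ge0\text{ for all }w,\ \ \textstyle\int\langle P,\xi\rangle\, d\pi=1\text{ for all }\pi\Big\}.$$
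Each $P\in\mathcal C$ equals $\int\langle P,\xi\rangle\xi\,d\mu$, so $\|P\|\le c$. The marginalization map $S=I\otimes(\int\phi\,d\mu)^\top$ satisfies $\|S\|\le1$ and $SWq=q$ on $\mathcal Q$. In particular $\|q\|\le c$.

For $\sigma\in(0,1]$, call an interval $\mathcal I$ of times *$\sigma$-sufficient* if
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}Q_tQ_t^\top\succeq2\sigma^2\Pi .$$
This is a pathwise form of the sufficient history condition of Hefny et al. For irreducible systems it holds with high probability under every $\epsilon$-exploring policy (Appendix B).

## 4 Learning from an Unknown Non-Blind Policy

The method works in rounds indexed by $n=n_0,2n_0,4n_0,\dots$. A round consists of $L$ lead-in steps, an interval $\mathcal I$ of $m$ steps, and $k$ closing steps. For $t\in\mathcal I$, let $w_t=x_{t-L}\cdots x_{t-1}$. Appendix A lists the values of $L$, $m$ and the other tuning parameters.

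### 4.1 Log-Loss S1 Approach

Suppose we have a set $\mathcal T\subseteq\mathcal I$ of retained times and history feature matrices $\Psi_t\in\mathbb R^{r^{k+1}\times D}$. We solve
$$\max_{\|\vartheta\|_\infty\le1,\ P'_t\in\mathcal C}\ \sum_{t\in\mathcal T}\log\langle P'_t,\xi_t\rangle\quad\text{subject to}\quad\sum_{t\in\mathcal T}\Big(\|P'_t-\Psi_t\vartheta\|-\frac1n\Big)_+\le\frac m{n^2}. \tag{2}$$
This is a convex program in which the policy does not appear. The constraint tolerates a small error at every time and a large error at a few times. Any feasible point within $1$ of the optimum is accurate enough.

### 4.2 History Features

**First round.** Choose $J$ representative pairs so that every $x$ has a representative $[x]$ with $\|\phi(x)-\phi([x])\|\le\omega$. One can take $J\le(1+2b/\omega)^r$. For finite alphabets one can take $J=|\mathcal A||\mathcal O|$. All times are retained, and $\Psi_t\vartheta$ is $c$ times the block of $\vartheta$ indexed by the rounded word $[w_t]$.

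**Later rounds.** Let $(\tilde W,\tilde q)$ be the output of the previous round. For parameters $(W',q')$ with associated operators $B'_w$, define the filter output
$$\Phi_w(W',q')=\frac{W'B'_wq'}{\mathbf e^\top B'_wq'} .$$
The columns of $\Psi_t$ are the Taylor coefficients $\Phi$, $\partial_i\Phi$ and $\frac12\partial_i\partial_j\Phi$ of $\Phi_{w_t}$ at $(\tilde W,\tilde q)$.

The expansion is unreliable when the denominator is small, so we screen the times. For a set $Z$ of positions, let $\operatorname{seg}(w,Z)$ list the $|Z|+1$ possibly empty subwords left after deleting those positions. An empty subword has operator $I$. Set
$$M(w)=\sum_{Z\subseteq[L]}(b\rho)^{|Z|}\prod_{v\in\operatorname{seg}(w,Z)}\|\tilde B_v\|,\qquad\mathcal T=\{t\in\mathcal I:\ M(w_t)\le K\,\mathbf e^\top\tilde B_{w_t}\tilde q\}.$$
Recursion on the last deleted position computes $M(w)$ with $O(L^2)$ matrix operations.

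### 4.3 S2 Regression and Learning Algorithm

**Algorithm 1.** In each round:

1. Form $\mathcal T$ and $\Psi_t$ as in Section 4.2.
2. Solve (2) to obtain $\hat P_t$, and put $\hat Q_t=S\hat P_t$.
3. With averages taken over $\mathcal T$, output
$$\hat W=\operatorname{avg}(\hat P_t\hat Q_t^\top)\big(\operatorname{avg}(\hat Q_t\hat Q_t^\top)+\lambda I\big)^{-1},\qquad\hat q=\operatorname{avg}(\hat Q_t).$$

If $\mathcal T$ is empty or (2) has no solution of finite value, the round outputs zero. Let $\hat W_N$ be the output of the last round completed by time $N$.

For finite alphabets, $\mathcal C$ is a polytope with $O(kr^{k+1})$ constraints. They say that the probabilities are nonnegative and normalized, and that the law of the first $j$ observations does not depend on later actions. Every step then has size polynomial in $N$ and $c$. For continuous spaces the steps remain convex, but their cost depends on how $\mathcal C$ is represented.

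### 4.4 Theoretical Guarantees

Let $\Theta=2(k+1)c/(\sigma\epsilon^{k+1})$. The algorithm takes as inputs $\sigma$, $\epsilon$, $\delta$, $n_0$ and a *forgetting time* $\tau\le\tau_0$, defined in Appendix C. By Lemma 4, the choice $\tau=\tau_0:=k\lceil2^{15}c^2\sigma^{-2}\epsilon^{-2k}\rceil$ is always valid.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, let $n_0\ge(\Theta\log(3/\delta))^C$, and let $N_0$ be twice the length of the first round. Under any $\epsilon$-exploring policy and from any initial state, with probability at least $1-\delta$,
$$\|\hat W_N-W\|\le\frac{2000}{\sigma^2}\sqrt{\frac{(k+1)\,c^{13}}{\epsilon^{k+1}}\cdot\frac{\log(N/\delta)}N}$$
for every $N\ge N_0$ such that the intervals of all completed rounds are $\sigma$-sufficient. The burn-in satisfies $N_0\le n_0^{O(\tau\log(2J))}$.

Multiplying by $c$ bounds $\|(\hat W_N-W)Q\|$ for all valid states, which is the quantity studied by Hefny et al. The exponent $1/2$ cannot be improved, because estimating the bias of a coin is a special case.

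For fixed $\delta$ and the smallest allowed $n_0$, the burn-in is at most $\exp(\Theta^{O(1)})$. The next result explains this cost. In *learning parity with noise* (LPN), one must find $z\in\{0,1\}^d$ from samples $(u,\langle u,z\rangle\oplus\text{noise})$ with $u$ uniform. At a constant noise rate, the best known running time is $2^{O(d/\log d)}$ (Blum et al. 2003).

**Theorem 2.** Fix a rational $\epsilon\in(0,1)$. For each nonzero $z\in\{0,1\}^d$ there is a system with two hidden states, two observations, $A=2d^2+1$ actions and $k=1$. There is also a policy that always gives every action probability at least $\epsilon/A$. Together they satisfy the following.

1. With $\sigma=(1-\epsilon)/(4\sqrt A)$, each interval of length $m$ is $\sigma$-sufficient with probability at least $1-12d/m$. In particular $\Theta=\operatorname{poly}(d)$.
2. Suppose a learner runs in time $T$ and, for every $z$, with probability at least $2/3$ returns $\hat W$ with $\max_{q\in\mathcal Q}\|(\hat W-W)q\|\le(1-\epsilon)/(4A)$. Then LPN with noise rate $\epsilon/2$ can be solved, for every nonzero secret, with probability at least $1/3$ in expected time $T\operatorname{poly}(d)$.
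3. Under the uniform blind policy, the same systems can be learned in time $\operatorname{poly}(d)$.

If LPN requires time $\exp(d^{\Omega(1)})$, it follows that no learner running in time $\operatorname{poly}(N,\Theta)$ can match Theorem 1 with burn-in $\exp(\Theta^{o(1)})$. This holds even for $\epsilon=0.99$.

## 5 Conclusion

Two-stage regression can learn a controlled system from an unknown reactive policy at essentially the rate available for blind policies, while remaining free of local minima. The price is a burn-in that efficient methods cannot make polynomial unless LPN is easy. Our results need finitely many features and an exact Bayes filter, so they do not cover infinite-dimensional kernel models. We have not optimized the constants, and we do not know whether the factor $\sqrt{\log N}$ is necessary.

## A Parameters of the Learning Algorithm

Put $\kappa=c^2/\sigma^2$, $K=10\kappa^3$ and $H=18c\kappa K$. In round $n$, put
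$$\ell=\log\frac n\delta,\qquad\eta_n=70\sqrt{\frac{(k+1)c^{11}\ell}{\epsilon^{k+1}n}},\qquad\lambda=\sigma\eta_n,\qquad\Delta_n=\frac{7c\,\eta_n}{\sigma^2}.$$
The number $G$ below will bound the column norms of $\Psi_t$. We write
$$\mathcal E=(k+1)\big[D\log(1+DGn)+\log(k+1)+\ell\big].$$

**First round.** Here $D=r^{k+1}J^L$, $G=c$, and
$$L=\tau\lceil\log_2(8c\kappa n^2)\rceil,\qquad\omega=\frac1{16c^2\kappa^4Ln^2},\qquad m=\lceil n\mathcal E+16c^2n^4L\ell\rceil .$$

**Later rounds.** The filter has $r^{2k+1}+r^k\le2c^4$ parameters, so $D\le7c^8$. Take $m=n$ and
$$L=\tau\lceil\log_2(2c\kappa n^3/\delta)\rceil,\qquad\rho=\frac1{4b\kappa L},\qquad\rho'=\frac\rho{12cK},\qquad G=\frac{2H}{\rho'^2}.$$

With the later-round values, every $n\ge n_0$ satisfies
$$n\ge\max\{6,\ L+k,\ 4\kappa^2L\ell,\ DG+1\},\qquad\eta_n\le\frac\sigma2,\qquad2H\Big(\frac{2\Delta_n}{\rho'}\Big)^3\le\frac1n. \tag{3}$$
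Indeed, $L$ and $1/\rho'$ are at most $\Theta^{O(1)}\ell$, and $\Delta_n\le\Theta^{O(1)}\sqrt{\ell/n}$. So each condition follows from an inequality $n\ge\Theta^{O(1)}\ell^{O(1)}$, which holds when $C$ is large enough.

## B Examples and Sufficient Exploration

**Discrete systems.** Take $\mu,\nu$ uniform and let $\phi(x)$ be $\sqrt{|\mathcal A||\mathcal O|}$ times the indicator vector of $x$. Then $Q_t$ and $P_t$ are rescaled conditional probability tables. The definition asks only that $P_t$ be linear in $Q_t$, as it is for every finite-rank PSR or POMDP with $k$ large enough. For $\mathcal Q$ take the closed convex hull of the reachable states. The cone it generates is invariant under every $B_x$, so (1) extends the dynamics to it.

**Continuous systems.** Consider a $k$-observable input-output HMM with finitely many hidden states. Suppose each joint transition-emission density, as a function of $(a,o)$, lies in the span of $\phi$. Trigonometric polynomials are an example. Word densities are then multilinear in the features, and the definition holds.

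**Ergodic data.** Suppose the process is stationary and ergodic, and the conditional means of $Q_t$ given some history features span $V$. By Jensen's inequality, $\mathbb E[Q_tQ_t^\top]\succeq4\sigma^2\Pi$ for some $\sigma>0$. The interval of each later round $n$ has length $n$ and ends within $4n$ steps of the end of the first round. By stationarity and the ergodic theorem, the probability that all intervals are $\sigma$-sufficient tends to one as $n_0\to\infty$.

**Irreducible systems.** Suppose the vectors $B_wq$ span $V$ for each $q\in\mathcal Q$. The spans over words of bounded length grow strictly until they stabilize, so lengths below $d_V=\dim V$ suffice. By orthonormality of the features, a function $w\mapsto v^\top B_wq$ that vanishes almost everywhere vanishes everywhere. Compactness therefore gives $\gamma_0>0$ with
$$\sum_{j<d_V}\int_{|w|=j}(B_wq)(B_wq)^\top d\mu\succeq\gamma_0\Pi\qquad\text{for all }q\in\mathcal Q .$$
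One-step densities are at most $c^2$. By (1), every $\epsilon$-exploring policy satisfies
$$\frac1{d_V}\sum_{j<d_V}\mathbb E[Q_{t+j}Q_{t+j}^\top\mid h_t]\succeq\frac{\gamma_0}{d_V}\Big(\frac\epsilon{c^2}\Big)^{d_V}\Pi .$$
Choose $\sigma$ so that the right side is at least $4\sigma^2\Pi$, and apply Azuma's inequality entrywise to blocks of $d_V$ steps. An interval of length $m$ then fails to be $\sigma$-sufficient with probability at most $C'e^{-m/C'}$, where $C'$ depends only on the system and $\epsilon$. For large $n_0$, the proviso in Theorem 1 thus holds with high probability, uniformly over policies.

## C Theoretical Analysis

We first study the filter and then the two regressions. We may assume that some $\sigma$-sufficient sequence of valid states exists, since otherwise Theorem 1 is vacuous. In particular $\kappa\ge2$.

### C.1 Properties of the Filter

Let $|\cdot|_{\mathcal Q}$ be the norm on $\operatorname{span}(\mathcal Q-\mathcal Q)$ whose unit ball is $\mathcal Q-\mathcal Q$. Call $\bar q\in\mathcal Q$ *central* if, for all words $w$ and all $q\in\mathcal Q$,
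$$p(w\mid q)\le\kappa\,p(w\mid\bar q),\qquad\|B_w\|\le\kappa\,p(w\mid\bar q).$$

**Lemma 3.** If $q_1,\dots,q_m\in\mathcal Q$ satisfy $\Sigma=\frac1m\sum q_iq_i^\top\succeq\sigma^2\Pi$, then their mean is central. Moreover,
$$\|W\|\le\sqrt\kappa,\qquad|q-q'|_{\mathcal Q}\le\|q-q'\|/\sigma,\qquad\int\|B_w\|\,d\pi\le\kappa$$
for all $q,q'\in\mathcal Q$, all policies and all word lengths.

*Proof.* Each $v\in V$ equals $\frac1m\sum\alpha_iq_i$ with $\alpha_i=q_i^\top\Sigma^+v$. These coefficients satisfy
$$|\alpha_i|\le c\|v\|/\sigma^2,\qquad\tfrac1m\textstyle\sum|\alpha_i|\le(v^\top\Sigma^+v)^{1/2}\le\|v\|/\sigma .$$
The first bound gives centrality, because $p(w\mid\cdot)$ is linear, $\|B_wq_i\|\le c\,p(w\mid q_i)$, and $B_w=B_w\Pi$ for nonempty $w$. Integrating gives the bound on $\int\|B_w\|d\pi$.

The second bound and $\|Wq_i\|\le c$ give $\|W\|\le c/\sigma$. If $v=q-q'$, applying $\mathbf e$ shows $\sum\alpha_i=0$. Separating positive and negative coefficients then gives $|v|_{\mathcal Q}\le\frac1{2m}\sum|\alpha_i|$. ∎

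Define
$$\Gamma_L(q,q',\pi)=\int_{|w|=L}\sqrt{p(w\mid q)\,p(w\mid q')\,|F_wq-F_wq'|_{\mathcal Q}}\;d\pi .$$
Let $g(L)$ be its supremum over valid states and $\epsilon$-exploring policies. By Cauchy–Schwarz, $g\le1$. A *forgetting time* is any positive integer $\tau$ with $g(\tau)\le1/4$.

**Lemma 4.** The number $\tau_0$ is a forgetting time. If $\tau$ is a forgetting time, $L=j\tau$, and $\bar q$ is central and determined by $h_{t-L}$, then
$$\mathbb E\big[\|P_t-WF_{w_t}(\bar q)\|\ \big|\ h_{t-L}\big]\le2c\sqrt\kappa\,2^{-j}.$$

*Proof.* The map $\Omega_w(q,q')=(\mathbf e^\top B_wq')B_wq-(\mathbf e^\top B_wq)B_wq'$ is bilinear and alternating. By (1), $\Gamma_L=\int|\Omega_w|_{\mathcal Q}^{1/2}d\pi$. Write $q-q'=s(u-u')$ with $s=|q-q'|_{\mathcal Q}$ and $u,u'\in\mathcal Q$. Then
$$\Omega_w(q,q')=s\,\Omega_w(u,q')-s\,\Omega_w(u',q'),$$
so $\Gamma_L(q,q',\pi)\le2g(L)|q-q'|_{\mathcal Q}^{1/2}$. Conditioning on the first $L$ letters gives
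$$\Gamma_{L+L'}(q,q',\pi)\le2g(L')\,\Gamma_L(q,q',\pi). \tag{4}$$
In particular $g(j\tau)\le2^{-j}$.

Put $\gamma=\sigma\epsilon^k/c$. On words of length $k$, the identity $v=\int\langle v,\psi\rangle\psi\,d\mu$ and Lemma 3 give
$$\int|p(w\mid q)-p(w\mid q')|\,d\pi\ge\epsilon^k\int|\langle q-q',\psi\rangle|\,d\mu\ge\frac{\epsilon^k}c\|q-q'\|\ge\gamma|q-q'|_{\mathcal Q}.$$
Let $a_i=\int_{|w|=ik}\sqrt{p(w\mid q)p(w\mid q')}\,d\pi$. Any two densities satisfy $1-\int\sqrt{ff'}\ge\frac18(\int|f-f'|)^2$. Hence
$$a_i-a_{i+1}\ge\frac{\gamma^2}8\int_{|w|=ik}\sqrt{p(w\mid q)p(w\mid q')}\;|F_wq-F_wq'|_{\mathcal Q}^2\,d\pi .$$
The left sides sum to at most one, so the last integral is at most $8^{-4}$ for some $i<\tau_0/k$. Hölder's inequality gives $\Gamma_{ik}\le1/8$, and (4) gives $\Gamma_{\tau_0}\le1/4$.

Finally, let $q=Q_{t-L}$. Centrality gives $p(w\mid q)\le\sqrt{\kappa\,p(w\mid q)p(w\mid\bar q)}$. For $v\in\mathcal Q-\mathcal Q$ we have $\|Wv\|\le2c|v|_{\mathcal Q}\le2c|v|_{\mathcal Q}^{1/2}$. The expectation is therefore at most $2c\sqrt\kappa\,g(L)$. ∎

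**Lemma 5.** Suppose matrices $A_x$ satisfy $\int\|A_v\|d\pi\le\Lambda$ for all policies and all lengths $0,\dots,L$. Let $A'_x$ be possibly complex matrices with $\|A'_x-A_x\|\le s$. For $|w|=L$ put $M_s(w)=\sum_Zs^{|Z|}\prod_{v\in\operatorname{seg}(w,Z)}\|A_v\|$. Then
$$\|A'_w\|\le M_s(w),\qquad\int M_s\,d\pi\le\Lambda(1+s\Lambda)^L,\qquad\int\|A'_w-A_w\|\,d\pi\le\Lambda\big[(1+s\Lambda)^L-1\big].$$

*Proof.* Expand $A'_w$ according to the set $Z$ of positions that use $A'_x-A_x$. Each term has norm at most the corresponding term of $M_s$. Integrate that term one segment at a time, starting from the last. A policy conditioned on a prefix is again a policy, so the integral is at most $s^{|Z|}\Lambda^{|Z|+1}$. Sum over all $Z$, or over nonempty $Z$. ∎

**Lemma 6.** In a later round, suppose $\|\tilde W-W\|\le\Delta$ and $\|\tilde q-\bar q\|\le\Delta$, where $0<\Delta\le\rho'/2$ and $\bar q$ is central and determined before the round. Then:

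1. $\Pr(t\notin\mathcal T\mid h_{t-L})\le1/(2\kappa)$ for every $t\in\mathcal I$.
2. For $t\in\mathcal T$, the columns of $\Psi_t$ have norm at most $G$.
3. There is one $\vartheta$ with $\|\vartheta\|_\infty\le1$ such that $\|WF_{w_t}(\bar q)-\Psi_t\vartheta\|\le2H(\Delta/\rho')^3$ for all $t\in\mathcal T$.

*Proof.* Lemma 5 with $s=b\rho$ gives $\int\|\tilde B_v\|d\pi\le\kappa e^{1/4}\le2\kappa$ for all lengths up to $L$. Applying it again to $\tilde B$ gives $\int M\,d\pi\le2\kappa e^{1/2}\le4\kappa$.

Fix a direction $(U,u)$ with $\|U\|,\|u\|\le1$. For complex $\zeta$, let $y(\zeta)$ be $B'_wq'$ evaluated at $(\tilde W+\zeta U,\tilde q+\zeta u)$, and put $\tilde p=\mathbf e^\top y(0)$. By Lemma 5, the polynomial $y$ has norm at most $3cM(w)$ on $|\zeta|\le\rho$. The Schwarz lemma gives, on this disc,
$$|\mathbf e^\top y(\zeta)-\tilde p|\le6cM(w)\frac{|\zeta|}\rho=\frac{M(w)}{2K}\cdot\frac{|\zeta|}{\rho'}. \tag{5}$$
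The pair $(W,\bar q)$ is reached at $\zeta=\Delta$ in one such direction.

If $w$ is rejected, then $\tilde p<M(w)/K$, and (5) gives $p(w\mid\bar q)\le5M(w)/(4K)$. By centrality, the probability of rejection is at most $\kappa\cdot\frac5{4K}\cdot4\kappa=1/(2\kappa)$. This proves (1).

If $w$ is retained, (5) gives $|\mathbf e^\top y(\zeta)|\ge M(w)/(2K)>0$ on $|\zeta|\le\rho'$. There $\Phi_w$ is analytic in $\zeta$, with norm at most $(\sqrt\kappa+2)\cdot6cK\le H$. By Cauchy's estimate, its $j$th Taylor coefficient has norm at most $H/\rho'^j$. Applying this to coordinate directions, and by polarization to their half-sums and half-differences, proves (2).

For (3), let $\vartheta$ list the monomials of degree at most two in the entries of $(W-\tilde W,\bar q-\tilde q)$. Then $\Psi_t\vartheta$ is the second-order Taylor polynomial. The remainder is at most $H\sum_{j\ge3}(\Delta/\rho')^j\le2H(\Delta/\rho')^3$. ∎

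### C.2 Error of the Two Regressions

**Lemma 7 (S1).** Suppose $m\ge n$. Suppose that $\Psi_t$ and the event $\{t\in\mathcal T\}$ are determined by $h_t$, and that the columns of $\Psi_t$ have norm at most $G$ for $t\in\mathcal T$. With probability at least $1-\delta/n$, the following holds. If the true $(P_t)_{t\in\mathcal T}$ is feasible in (2) for some $\vartheta$, then
$$\sum_{t\in\mathcal T}\|\hat P_t-P_t\|^2\le140\,c^3\epsilon^{-(k+1)}\big(m/n+\mathcal E\big).$$

*Proof.* Take an $\ell_\infty$ net of the cube with radius $1/(DGn)$ and at most $(1+DGn)^D$ points. For a net point $\vartheta$, let $P^\vartheta_t$ be the Euclidean projection of $\Psi_t\vartheta$ onto $\mathcal C$. Define functions on words of length $k+1$ by
$$p_t=\langle P_t,\xi\rangle,\qquad f_t=\langle P^\vartheta_t,\xi\rangle,\qquad u_t=f_t+3c/n .$$
In sums and expectations below, they are evaluated at $x_t\cdots x_{t+k}$.

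Let $\pi$ denote the policy conditioned on $h_t$. Both $p_t$ and $f_t$ integrate to one against $\pi$, and $(\sqrt{u_t}-\sqrt{f_t})^2\le3c/n$. Therefore
$$\mathbb E\big[\sqrt{u_t/p_t}\mid h_t\big]=1+\frac{3c}{2n}-\frac12\int(\sqrt{u_t}-\sqrt{p_t})^2d\pi\le1+\frac{3c}n-\frac14\int(\sqrt{f_t}-\sqrt{p_t})^2d\pi .$$
The policy is $\epsilon$-exploring and $f_t,p_t\le c^2$. So the last integral is at least $\epsilon^{k+1}\|P_t^\vartheta-P_t\|^2/(4c^2)$. With $\alpha=\epsilon^{k+1}/(16c^2)$, the variable
$$\sqrt{u_t/p_t}\,\exp\big(\alpha\|P_t^\vartheta-P_t\|^2-3c/n\big)$$
has conditional mean at most one, and it is determined by $h_{t+k+1}$. The product of these variables over the retained times in one residue class modulo $k+1$ thus has mean at most one.

Apply Markov's inequality, take a union bound over classes and net points, and add the classes. With probability at least $1-\delta/n$, every net point satisfies
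$$\sum_{\mathcal T}\Big[\tfrac12\log\frac{u_t}{p_t}+\alpha\|P_t^\vartheta-P_t\|^2\Big]\le\frac{3cm}n+\mathcal E. \tag{6}$$

Let $(\hat\vartheta,\hat P_t)$ be the computed solution and $\vartheta$ the nearest net point. Put $s_t=(\|\hat P_t-\Psi_t\hat\vartheta\|-1/n)_+$, so $\sum s_t\le m/n^2$. Since $\hat P_t\in\mathcal C$ and projection is a contraction,
$$\|\hat P_t-P_t^\vartheta\|\le2/n+s_t .$$
As $u_t\ge c/n$, this gives $\langle\hat P_t,\xi_t\rangle\le u_t+cs_t\le u_te^{ns_t}$.

Near-optimality and feasibility of the truth now imply $\sum\log(u_t/p_t)\ge-1-m/n\ge-2m/n$. By (6),
$$\alpha\sum\|P_t^\vartheta-P_t\|^2\le4cm/n+\mathcal E .$$
Also $\sum\|\hat P_t-P^\vartheta_t\|^2\le2c\sum(2/n+s_t)\le6cm/n$. Combine the two bounds using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. ∎

**Lemma 8 (S2).** Suppose $\operatorname{avg}(Q_tQ_t^\top)\succeq\sigma^2\Pi$ and $\operatorname{avg}\|\hat P_t-P_t\|^2\le\eta^2$, where $0<\eta\le\sigma/2$. If $\lambda=\sigma\eta$, then
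$$\|\hat W-W\|\le7c\eta/\sigma^2,\qquad\|\hat q-\operatorname{avg}(Q_t)\|\le\eta .$$

*Proof.* The second claim follows from $\|S\|\le1$. Let $X,\hat X,\hat Y$ have columns $Q_t,\hat Q_t,\hat P_t$, divided by $\sqrt{|\mathcal T|}$. Then $\|\hat X-X\|\le\eta$ and $\|\hat Y-W\hat X\|\le(1+\|W\|)\eta$. With $R=(\hat X\hat X^\top+\lambda I)^{-1}$,
$$\hat W-W=(\hat Y-W\hat X)\hat X^\top R-\lambda WR .$$
By Weyl's inequality, each singular value of $\hat X$ is at least $\sigma/2$ or at most $\eta$. Hence $\|\hat X^\top R\|\le2/\sigma$, and $\|X^\top R\|\le2/\sigma+\eta/\lambda=3/\sigma$.

Since $W=W(X^\top)^+X^\top$, we get $\lambda\|WR\|\le3\eta\|W\|/\sigma$. The total error is at most $(2+5\|W\|)\eta/\sigma\le7c\eta/\sigma^2$. ∎

**Lemma 9.** Let $Y_t\in[0,1]$ be determined by $h_t$, with $\mathbb E[Y_t\mid h_{t-L}]\le p$ on an interval of length $m\ge L$. With probability at least $1-e^{-\ell}$, the average of the $Y_t$ is at most $p+\sqrt{L\ell/m}$.

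*Proof.* On each residue class modulo $L$, the variables $Z_t=Y_t-\mathbb E[Y_t\mid h_{t-L}]$ form a martingale difference sequence with at most $2m/L$ terms. Hölder's inequality and Hoeffding's lemma give $\mathbb E\exp(s\sum Z_t)\le\exp(s^2Lm/4)$. Apply Chernoff's bound. ∎

## D Proofs of Theorems

### D.1 Proof of Theorem 1

Call round $n$ *successful* if $\|\hat W-W\|\le\Delta_n$, the state $\operatorname{avg}(Q_t)$ is central, and $\hat q$ is within $\Delta_n$ of it. We show that, given success of the earlier rounds, round $n$ has a $\sigma$-sufficient interval and yet fails with probability at most $3\delta/n$.

**First round.** Fix a deterministic central state $\bar q$, which exists by Lemma 3. By (1),
$$p(w\mid\bar q)\big(F_w\bar q-F_{[w]}\bar q\big)=(B_w-B_{[w]})\bar q+\big(p([w]\mid\bar q)-p(w\mid\bar q)\big)F_{[w]}\bar q .$$
The right side has norm at most $2c^2\|B_w-B_{[w]}\|$. Lemma 5 with $s=\omega\sqrt\kappa$ gives $\int\|B_w-B_{[w]}\|d\pi\le2L\omega\kappa^{5/2}$. Using Lemma 4, centrality and $\|W\|\le\sqrt\kappa$, we obtain
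$$\mathbb E\big[\|P_t-WF_{[w_t]}\bar q\|\ \big|\ h_{t-L}\big]\le2c\sqrt\kappa\,2^{-L/\tau}+4c^2\kappa^4L\omega\le\frac1{2n^2}.$$

These errors lie in $[0,2c]$. By Lemma 9 and the choice of $m$, their average is at most $1/n^2$ except with probability $\delta/n$. The truth is then feasible in (2), with the table $\vartheta$ whose blocks are $WF_{[w]}(\bar q)/c$.

Since $\mathcal E\le m/n$, Lemma 7 bounds the mean squared S1 error by $280c^3\epsilon^{-(k+1)}/n\le\eta_n^2$, except with probability $\delta/n$. If the interval is $\sigma$-sufficient, Lemmas 3 and 8 show that the round succeeds.

**Later rounds.** Condition on the history at the end of a successful previous round, and let $\bar q$ be its central state. Since $\Delta_{n/2}\le2\Delta_n$, condition (3) lets us apply Lemma 6 with $\Delta=2\Delta_n$. Each of the following fails with probability at most $\delta/n$.

- At most $n/\kappa$ times are rejected. This follows from Lemmas 6 and 9 and from $4\kappa^2L\ell\le n$.
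- $\sum_{t\in\mathcal I}\|P_t-WF_{w_t}\bar q\|\le1/n$. By Lemma 4 the sum has mean at most $\delta/n^2$, so Markov's inequality applies.
- The conclusion of Lemma 7 holds.

Suppose all three hold and the interval is $\sigma$-sufficient. Lemma 6 and (3) give one $\vartheta$ with $\|WF_{w_t}\bar q-\Psi_t\vartheta\|\le1/n$ on $\mathcal T$. Together with the second event, this makes the truth feasible in (2).

By (3) and $D\le7c^8$, we have $1+\mathcal E\le17(k+1)c^8\ell$. Since $|\mathcal T|\ge n/2$, Lemma 7 bounds the mean squared S1 error by $\eta_n^2$. Moreover,
$$\sum_{t\in\mathcal T}Q_tQ_t^\top\succeq(2\sigma^2n-c^2n/\kappa)\,\Pi=\sigma^2n\,\Pi .$$
Lemmas 3 and 8 again show that the round succeeds.

**Combining the rounds.** The failure probabilities sum to at most $6\delta/n_0\le\delta$. Each later round $n$ lasts at most $2n$ steps. If $n$ is the last round completed by time $N\ge N_0$, then $N\le N_0/2+8n$, so $N/16\le n\le N$. Substituting into $\Delta_n$ gives the stated error.

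The first round has $L=O(\tau\log n_0)$ and length at most $(2J)^{O(L)}n_0^{O(1)}$. This gives the bound on $N_0$. ∎

### D.2 Proof of Theorem 2

**The system.** The hidden state is a bit $s$, initially $0$. The actions are one *probe* and the *moves* $(i,j,y)\in[d]\times[d]\times\{0,1\}$. A move replaces $s$ by $s\oplus yz_i$ and emits a fair coin. The index $j$ serves only to make probes rare. A probe leaves $s$ unchanged and emits $s\oplus E$, where $E$ is fresh noise whose law we now define.

A *block* is the sequence of moves between two consecutive probes. Under uniform actions, blocks are independent with a common law $\mathsf U$. Call a block *full* if every $i\in[d]$ occurs in it. A given $i$ is missing with probability $1/(2d+1)$, so the probability $f$ of a full block exceeds $1/2$. Explicitly, $f=\prod_{l=1}^d\frac{2dl}{2dl+1}$.

Define a joint law of a block and a noise bit. Draw the block from $\mathsf U$. Then draw $E$ from $\mathrm{Bernoulli}(\epsilon/2)$ if the block is full, and from $\mathrm{Bernoulli}(1/2)$ otherwise. The system's probe noise has the resulting marginal law, so
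$$\beta:=\mathbb E(-1)^E=f(1-\epsilon)\ge(1-\epsilon)/2 .$$

With indicator features, $p(a,o\mid s)=1+\beta(-1)^{o+s}\mathbf 1\{a=\text{probe}\}$. The two predictive states are therefore $q_s=\mathbf e+(-1)^sv$, where $\|\mathbf e\|=1$, $v\perp\mathbf e$ and $\|v\|=\beta/\sqrt A$. They are linearly independent, so the model definition holds with $k=1$ and $c=2A$.

**The policy.** Until the first probe, the policy acts uniformly. The vector $z$ is built into it, so it can compute $s$ from past actions and hence recover the noise $E$ of each probe. It then draws the next block from its conditional law given $E$.

For fixed $E$, this law has a density with respect to $\mathsf U$ that takes two values, in ratio $\epsilon$ or $2-\epsilon$. The probability of any next action is $1/A$ times a ratio of two conditional means of that density. It is therefore at least $\min\{\epsilon,1/(2-\epsilon)\}/A=\epsilon/A$.

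By construction, the trajectory has a second description:

> The actions are independent and uniform. Given the actions, the probe noises are independent. A probe followed by a full block, called *informative*, has noise rate $\epsilon/2$. Every other observation is a fair coin.

**Part 1.** The hidden bit flips independently at each step with a probability $p\in[1/(3d),1/2]$. The average of $(-1)^{s_t}$ over $m$ consecutive steps thus has second moment at most $1/(mp)\le3d/m$. Except with probability $12d/m$, each value of the bit occupies at least a quarter of the interval. In that case
$$\frac1m\sum Q_tQ_t^\top\succeq\frac12(\mathbf e\mathbf e^\top+vv^\top)\succeq\frac{\beta^2}{2A}\Pi\succeq2\sigma^2\Pi .$$

**Part 2.** At any time $s=\langle u,z\rangle$, where $u_i$ is the parity of the bits $y$ in all earlier moves with index $i$. Condition on the *skeleton*, meaning the actions without their bits $y$. A full block separates any two informative probes. So the values of $u$ at the second and later informative probes are independent and uniform, also given all moves before the first one.

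This lets us simulate the trajectory from LPN samples.

1. Draw the skeleton, continuing to the end of the last block needed.
2. Draw the bits $y$ before the first informative probe. Guess the hidden bit at that probe, and emit the guess with noise rate $\epsilon/2$.
3. At each later informative probe, take a fresh LPN sample $(u,\text{label})$ and emit the label. Draw the bits $y$ since the previous informative probe uniformly, subject to the running parity becoming $u$. This is one satisfiable parity constraint for each index $i$.
4. Fill all remaining bits and observations with fair coins.

The guess is correct with probability $1/2$, and given that it is correct the simulation is exact. Generating $T$ steps takes expected time $T\operatorname{poly}(d)$.

Run the learner on the simulated data. For $x=((i,1,1),0)$ we have $B_xq_0=q_{z_i}$. When the learner succeeds,
$$\|\hat B_xq_0-q_{z_i}\|\le\sqrt{2A}\cdot\frac{1-\epsilon}{4A}<\|v\|=\tfrac12\|q_0-q_1\| .$$
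The states $q_0$ and $q_1$ do not depend on $z$. Rounding $\hat B_xq_0$ to the nearer one therefore recovers every $z_i$. The overall success probability is at least $1/3$.

**Part 3.** Under the uniform blind policy, consider the action pattern probe, $(i,1,1)$, probe. It has probability $A^{-3}$, and its two readings agree with probability $(1+(-1)^{z_i}\beta^2)/2$. Majority votes over $\operatorname{poly}(d)$ disjoint triples of steps recover $z$, and hence $W$, with high probability. ∎
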